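# Exact Finite-Sample Value Bounds for Distributionally Robust Offline Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how a conservative critic can certify the value of a policy from offline data. DROMO (Liu et al., 2021) combines a variance penalty with an occupancy penalty and asserts that the result is a lower bound once the penalty weight $\beta$ is large. We show that this fails as stated. We then combine the same two ingredients differently and obtain a critic $L_\beta$ satisfying $\mathbb E\,e^{\beta(L_\beta-J)}\le1$, where $J$ is the true value. The inequality holds for every finite MDP, sample size and $\beta>0$, without any coverage assumption. The critic attains the semiparametric efficient variance, and no statistic satisfying the same inequality is less conservative to first order. Under coverage, the number of states enters only the lower-order term of its finite-sample gap. As a consequence, we determine the minimax sample complexity of tabular offline reinforcement learning, previously known up to logarithmic factors, up to a universal constant:

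$$\Theta\Big(\frac{CH^3}{\varepsilon^2}\Big(S\log\min\{A,CH\}+\log\frac1\delta\Big)\Big).$$

Here $S$ and $A$ count states and actions, $H=(1-\gamma)^{-1}$, and $C\ge2$ bounds the single-policy concentrability.

## 1 Introduction

In reinforcement learning (RL), an agent acts in a Markov decision process (MDP) and tries to maximize its cumulative reward. Offline RL asks it to do so from a fixed log of transitions. Since a candidate policy cannot be tried out, an overestimated value is never corrected. Many offline methods therefore maximize a lower bound on the value.

Existing lower bounds are of three kinds.

- (i) *Pairwise uncertainty penalties* subtract a confidence width at every state-action pair (Rashidinejad et al., 2021; Li et al., 2024). They are valid in finite samples, but they add up errors that would otherwise average out.
- (ii) *Joint robust formulations* minimize the value over a single divergence ball around the data (Dai et al., 2020; Li, Kuhn and Sutter, 2025). They are asymptotically sharp, but their finite-sample guarantees need a radius that grows with the dimension and with $\log n$.
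- (iii) *Conservative regularizers* alter the critic's loss, as in CQL (Kumar et al., 2020), COMBO (Yu et al., 2021) and DROMO (Liu et al., 2021). Their guarantees ask for a penalty weight large enough to dominate unknown error terms.

Our starting point is the main theorem of DROMO. It bounds the learned Q-function by a shrunken copy of the true one, with corrections for the penalty, the model error and the sampling error. That statement is false, and increasing the penalty can even increase the overestimate (Appendix A). An improved theorem therefore needs a modified critic.

Our main contribution is a critic that has the finite-sample validity of (i) and the asymptotic sharpness of (ii). Like DROMO's, its Bellman equation involves a variance and an occupancy ratio, but it penalizes their product. Section 4.1 proves the lower bound for every $\beta>0$, with no sampling-error term beyond an explicit $\log(1/\delta)/\beta$. Section 4.2 shows that the bound is tight, both in finite samples and in its asymptotic constant. Section 4.3 derives the minimax sample complexity of policy optimization.

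## 2 Preliminaries

This section fixes the MDP, the data model and the earlier critic.

### 2.1 Discounted MDP and Policy Evaluation

Let $\mathcal S$ and $\mathcal A$ have sizes $S$ and $A$, and write $x=(s,a)\in\mathcal X=\mathcal S\times\mathcal A$. Playing $x$ produces an outcome $Z=(r,s')\in[0,1]\times\mathcal S$ with unknown law $P_x$. The initial distribution $\mu$ and the discount $\gamma\in(0,1)$ are known, and $H=(1-\gamma)^{-1}$.

For a stationary policy $\pi$, let $Q^\pi,V^\pi$ be its value functions and put $\nu(s,a)=\mu(s)\pi(a|s)$. Its value and unnormalized occupancy are

$$J(\pi)=\sum_x\nu(x)Q^\pi(x),\qquad g^\pi_x=\sum_{t\ge0}\gamma^t\,\mathbb P^\pi(x_t=x).$$

Let $\mathcal X_\pi=\{x:g_x^\pi>0\}$ and $m=|\mathcal X_\pi|$. For deterministic $\pi$ we have $m\le S$. Throughout, $\ell=\log(1/\delta)$, and $c$ denotes a positive universal constant that may change between occurrences.

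### 2.2 Offline Data Collection

The dataset is $(x_i,Z_i)_{i\le n}$ with $Z_i=(r_i,s_i')$. We call $(x_i)$ the *design*. Given the design, the outcomes are independent and $Z_i\sim P_{x_i}$. Put

$$I_x=\{i:x_i=x\},\qquad N_x=|I_x|,\qquad M_x=N_x+2.$$

The lower bound needs nothing more. To express its tightness we use the following standard condition (Rashidinejad et al., 2021).

**Assumption 2.1 (coverage of $\pi$).** *The $x_i$ are i.i.d. from an unknown distribution $d$, and $g_x^\pi\le CH\,d_x$ for all $x$.*

### 2.3 Model-based Conservative Critics

COMBO and DROMO use a learned model $\widehat{\mathcal M}$. Let $\rho$ be the normalized occupancy of $\pi$ in that model and $\hat d$ the empirical distribution of the design. Let $d_f$ mix $\rho$ with $\hat d$, let $\mathcal T_f$ mix the model backup with the empirical backup, and let $\pi^f$ mix $\pi$ with the behavior policy. DROMO iterates

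$$Q^{k+1}=\arg\min_Q\ \tfrac12\mathbb E_{d_f}(Q-\mathcal T_fQ^k)^2+\alpha\,\mathbb E_{s\sim d_f}\sqrt{\frac{\mathrm{Var}_{\pi^f}Q(s,\cdot)}{N_s}}+\beta(\mathbb E_\rho Q-\mathbb E_{\hat d}\,Q),\tag{1}$$

where $N_s=\sum_aN_{s,a}$. COMBO is the case $\alpha=0$. Theorem 4.2 of Liu et al. (2021) asserts that, with high probability, the limit satisfies

$$\hat Q\le\Big(1-\frac{\alpha(1-\pi^f)}{\alpha(1-\pi^f)+\sqrt{N_s\mathrm{Var}_{\pi^f}\hat Q}}\Big)\big(Q^\pi-\beta\xi_1+f\xi_2+(1-f)\xi_3\big).\tag{2}$$

Here $\xi_1$ is linear in $(\rho-\hat d)/d_f$, $\xi_2$ measures model error, and $\xi_3=O(n^{-1/2})$ measures sampling error. The variance term in (1) is unchanged when a constant is added to $Q$, so it cannot produce the shrinkage in (2).

## 3 Distributionally Robust Evaluation by Reweighting

We let an adversary reweight the logged transitions and charge it an empirical-likelihood cost (Owen, 2001). A *weighting* is a pair $\omega=(w,u)\in(0,\infty)^n\times[0,\infty)^{\mathcal X}$. Transition $i$ has weight $w_i$. Each pair $x$ also has a fictitious outcome $\dagger$ of weight $2+u_x$, which ends the episode without reward.

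With $W_x=2+u_x+\sum_{i\in I_x}w_i$, the values of $\pi$ in this model solve

$$Q^\omega(x)=\frac1{W_x}\sum_{i\in I_x}w_i\big(r_i+\gamma V^\omega(s_i')\big),\qquad V^\omega(s)=\sum_a\pi(a|s)Q^\omega(s,a).\tag{3}$$

Set $J^\omega(\pi)=\sum_x\nu(x)Q^\omega(x)$. The occupancy $g^\omega$ solves $g^\omega=\nu+g^\omega\mathsf K^\omega$, where

$$\mathsf K^\omega\big(x,(s',a')\big)=\frac{\gamma\,\pi(a'|s')}{W_x}\sum_{i\in I_x:\,s_i'=s'}w_i.$$

The cost of a weighting is

$$D(\omega)=\sum_{i=1}^n(w_i-1-\log w_i)+\frac12\sum_xu_x .$$

It vanishes only at the unit weighting $w\equiv1$, $u\equiv0$, which we mark by the superscript $\mathbf 1$.

**Distributionally robust critic.** For $\beta>0$, define

$$L_\beta(\pi)=\inf_\omega\Big\{J^\omega(\pi)+\frac{D(\omega)}\beta\Big\},\qquad \hat Q^\pi_\beta(x)=\inf_\omega\Big\{Q^\omega(x)+\frac{D(\omega)}\beta\Big\}.\tag{4}$$

To give a learned model weight $f\in[0,1]$, replace the target $r_i+\gamma V^\omega(s_i')$ in (3) by

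$$(1-f)\big(r_i+\gamma V^\omega(s_i')\big)+f\,(\mathcal T^\pi_{\widehat{\mathcal M}}Q^\omega)(x).$$

We call the resulting critic $\hat Q^\pi_{\beta,f}$.

**Distributionally robust actor.** Given a finite policy class $\Pi$, choose

$$\hat\pi\in\arg\max_{\pi\in\Pi}L_\beta(\pi).\tag{5}$$

Problem (4) need not be convex. We therefore also give two variants that are linear programs. Both take a parameter $\tau>0$.

**Capped critic.** Let $z$ be the fixed point of the monotone $\ell_1$-contraction

$$z\mapsto\min\{4\tau M,\ \nu+z\mathsf K^{\mathbf 1}\},\tag{6}$$

where the minimum is coordinatewise. Equivalently, $z$ maximizes $\sum_xz_x$ subject to $z\le4\tau M$ and $z\le\nu+z\mathsf K^{\mathbf 1}$. Define $J^{\rm cap}_\tau(\pi)=\sum_i z_{x_i}r_i/M_{x_i}$.

**Algorithm 1 (capped actor).**

1. Introduce variables $y_x\ge0$, with $y_x=0$ when $N_x=0$. Write $F_s=\mu(s)+\gamma\sum_{i:s_i'=s}y_{x_i}$.
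2. Find a vertex maximizing $\sum_iy_{x_i}(1+r_i)$ subject to $\sum_aM_{s,a}y_{s,a}\le F_s$ and $\sum_ay_{s,a}\le4\tau$ for all $s$.
3. Put $\pi_y(a|s)=M_{s,a}y_{s,a}/F_s$, with $0/0=0$. Return any policy $\hat\pi\ge\pi_y$.

## 4 Theoretical Analysis

We first prove the lower bound, then measure its gap, and finally apply it to policy optimization. The proofs are in Appendix B.

### 4.1 Lower Bound

**Lemma 4.1 (variance-regularized Bellman equation).** *The infimum defining $L_\beta(\pi)$ is attained. At a minimizer $\omega$, put $\eta_x=\beta g^\omega_x/W_x$ and $e_i=r_i+\gamma V^\omega(s_i')-Q^\omega(x_i)$. Then $w_i=(1+\eta_{x_i}e_i)^{-1}$, and $u_x=0$ unless $\eta_xQ^\omega(x)=1/2$. Moreover,*

$$Q^\omega(x)=\frac1{N_x+2+u_x}\Big[\sum_{i\in I_x}\big(r_i+\gamma V^\omega(s_i')\big)-\eta_x\sum_{i\in I_x}w_ie_i^2\Big].\tag{7}$$

Thus the penalty is the mean squared temporal-difference error, multiplied by the ratio of rollout occupancy to data weight.

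**Theorem 4.2 (finite-sample lower bound).** *For every MDP, design, policy $\pi$, pair $x$ and $\beta>0$,*

$$\mathbb E\,e^{\beta(L_\beta(\pi)-J(\pi))}\le1,\qquad \mathbb E\,e^{\beta(\hat Q^\pi_\beta(x)-Q^\pi(x))}\le1.\tag{8}$$

*In particular, for any fixed finite class $\Pi$, with probability at least $1-\delta$,*

$$J(\pi)\ge L_\beta(\pi)-\frac{\log(|\Pi|/\delta)}\beta\qquad\text{for all }\pi\in\Pi .$$

The next statement is the direct replacement for (2).

**Corollary 4.3 (interpolation with a model).** *Suppose that $\widehat{\mathcal M}$ has rewards in $[0,1]$ and is fitted on independent data. Let $P_f^\pi$ be the pair-to-pair transition matrix of $\pi$ under the mixture with weight $f$ on $\widehat{\mathcal M}$ and $1-f$ on the true MDP. Put $\xi=(I-\gamma P_f^\pi)^{-1}(\mathcal T^\pi_{\widehat{\mathcal M}}Q^\pi-Q^\pi)$. For every $\beta>0$, with probability at least $1-\delta$,*

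$$\hat Q^\pi_{\beta,f}(x)\le Q^\pi(x)+f\,\xi(x)+\frac{\log(SA/\delta)}\beta\qquad\text{for all }x.$$

No concentration constant is assumed, and pairs may be absent from the data. From now on $f=0$.

### 4.2 Tightness

For a design and $\tau>0$, let $\Delta_\tau=\sum_x(g_x^\pi-\tau M_x)_+$. This is the occupancy that the data fail to cover at level $\tau$.

**Theorem 4.4 (finite-sample gap).** *Fix $\pi$ and $\tau>0$.*

*(a) For every dataset and every $\beta>0$, we have $L_\beta(\pi)\ge J_\tau^{\rm cap}(\pi)-16\beta H^2\tau$.*

*(b) For every design, with probability at least $1-\delta$,*

$$J(\pi)-J^{\rm cap}_\tau(\pi)\le8H\sqrt{\tau\ell}+H\tau(16\ell+20m)+2H\Delta_\tau .$$

*(c) Under Assumption 2.1 and with $\tau=2CH/n$, with probability at least $1-2\delta$,*

$$J(\pi)-J^{\rm cap}_\tau(\pi)\le\Gamma:=8H\sqrt{\tau\ell}+22H\tau(m+\ell).$$

Take $\beta=\sqrt{\ell/\tau}/(4H)$. By Theorem 4.2 and part (a), with probability at least $1-\delta$,

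$$J^{\rm cap}_\tau(\pi)-8H\sqrt{\tau\ell}\ \le\ L_\beta(\pi)-\ell/\beta\ \le\ J(\pi).$$

The leftmost quantity is computable in polynomial time and remains valid if $\tau$ is badly chosen. In the setting of part (c), both certificates are within $\varepsilon\le H$ of $J(\pi)$, with probability at least $1-3\delta$, once

$$n\ge c\Big(\frac{CH^3\log(1/\delta)}{\varepsilon^2}+\frac{CH^2m}{\varepsilon}\Big).\tag{9}$$

The leading term involves neither $S$ nor $A$, and the smallest sampling probability does not appear. Remark B.4 shows that both terms are needed.

We next identify the asymptotic constant. The efficiency bound for this problem (Kallus and Uehara, 2022) is

$$\sigma^2=\sum_{x\in\mathcal X_\pi}\frac{(g_x^\pi)^2}{d_x}\,\mathrm{Var}_{P_x}\big(r+\gamma V^\pi(s')\big).$$

**Theorem 4.5 (least conservative to first order).** *Fix an MDP, $\pi$ and $d$ satisfying Assumption 2.1, and let $\beta=b\sqrt n$ with $b>0$. As $n\to\infty$,*

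$$\sqrt n\,\big(L_\beta(\pi)-J(\pi)\big)\Rightarrow\mathcal N(-b\sigma^2/2,\ \sigma^2),\qquad \sqrt n\,\big(J(\pi)-\mathbb EL_\beta(\pi)\big)\to b\sigma^2/2 .$$

*Conversely, suppose that integrable statistics $T_n$ satisfy $\mathbb E\,e^{\beta(T_n-J(\pi))}\le1$ for all outcome laws $(P_x)$ under this $d$. Then*

$$\liminf_n\sqrt n\,\big(J(\pi)-\mathbb ET_n\big)\ge b\sigma^2/2.$$

When $\sigma>0$, the best choice is $b=\sqrt{2\ell}/\sigma$. The certificate $L_\beta-\ell/\beta$ then has mean gap $(1+o(1))\,\sigma\sqrt{2\ell/n}$. This choice depends on the instance, but validity holds for every fixed $b$.

### 4.3 Policy Optimization

**Corollary 4.6 (competing with a policy class).** *Suppose that Assumption 2.1 holds for some $\pi\in\Pi$. Let $\varepsilon\le H$ and $\beta=2\log(|\Pi|/\delta)/\varepsilon$. The actor (5) satisfies $J(\hat\pi)\ge J(\pi)-\varepsilon$ with probability at least $1-3\delta$, provided that*

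$$n\ge c\Big(\frac{CH^3\log(|\Pi|/\delta)}{\varepsilon^2}+\frac{CH^2m}\varepsilon\Big).$$

The comparator need not be optimal, and the actor does not need to know $C$. For the class of all deterministic policies, $\log|\Pi|=S\log A$. When $A$ is large, Algorithm 1 does better.

**Theorem 4.7 (capped actor).** *Suppose that Assumption 2.1 holds for a deterministic optimal policy $\pi^\star$. Put $\tau=2CH/n$ and $K=S\log(2\min\{A,CH\})+\ell$. With probability at least $1-4\delta$, Algorithm 1 satisfies*

$$J(\pi^\star)-J(\hat\pi)\le c\sqrt{\frac{CH^3K}n}+c\,\frac{CH^2S\log(2CH)}n .$$

Let $n^\star$ be the smallest sample size at which some algorithm returns an $\varepsilon$-optimal policy with probability at least $1-\delta$, on every instance where a deterministic optimal policy satisfies Assumption 2.1.

**Theorem 4.8 (minimax sample complexity).** *For $S\ge3$, $A\ge2$, $\gamma\ge1/2$, $C\ge2$, $\varepsilon\le H/64$ and $\delta\le1/8$,*

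$$n^\star\asymp\frac{CH^3}{\varepsilon^2}\Big(S\log\min\{A,CH\}+\log\frac1\delta\Big),$$

*with universal constants. The converse holds even when the rewards are known.*

Algorithm 1 attains this rate in polynomial time if $A\ge CH$ or $\varepsilon\le H/\log(2CH)$. In the remaining range we use (5), for which we claim no efficient implementation.

## 5 Related Work

We compare with the closest guarantees and record where our tools come from.

### 5.1 Off-policy Evaluation

The closest critic is CoinDICE (Dai et al., 2020), which also reweights transitions by empirical likelihood. Its coverage is asymptotically exact, while its finite-sample theorem needs a radius of order dimension times $\log n$. Li, Kuhn and Sutter (2025) prove that a non-rectangular relative-entropy critic is least conservative on the large-deviation scale. They treat average reward and a single dependent trajectory, which we do not. Their finite-sample bound has a polynomial prefactor whose degree grows with the size of the MDP. The prefactor in (8) is one.

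Yin and Wang (2020) and Ren et al. (2021) analyze tabular plug-in evaluation in finite horizon, with bounds or sample-size conditions involving the smallest visitation probability. To our knowledge, neither (8) nor the rate (9) was previously known.

A pseudo-observation at zero appears in confidence bounds for a mean (Gaffke, 2005). Inflated count denominators appear in the substochastic successor representation of Machado et al. (2020). The flow (6) is an empirical, discounted analogue of the clipped occupancy of Huang et al. (2023).

Inequality (8) is an infimum-convolution inequality in the spirit of Maurey (1991). We prove it with the sequential transport method of Marton (1996) and the duality of Bobkov and Götze (1999). Comparing returns through the Hellinger distance between episodes follows Foster et al. (2024).

### 5.2 Model-free Offline Reinforcement Learning

CQL introduced the conservative regularizer, and one of its variants penalizes variance across actions (Kumar et al., 2020). For variance regularization through distributional robustness, see Duchi and Namkoong (2019).

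Occupancy linear programs with bounded density ratios were studied by Zhan et al. (2022) and Ozdaglar et al. (2023). Algorithm 1 imposes one cap per state, which makes its vertices sparse. Xi and Xie (2026) show that, on very large state spaces, offline learning can cost an extra factor of $H$ even with two candidate value functions. This is consistent with the term involving $m$ in Corollary 4.6.

### 5.3 Model-based Offline Reinforcement Learning

MOReL (Kidambi et al., 2020) sends uncertain pairs to a pessimistic absorbing state, of which $\dagger$ is a soft version. Reducing the dependence on one transition row to a scalar is the idea behind the absorbing MDPs of Agarwal et al. (2020).

Li et al. (2024) proved that $\widetilde O(SCH^3/\varepsilon^2)$ samples suffice and that this is optimal up to logarithmic factors. The monograph of Chen et al. (2026) states optimality at the same precision. Theorem 4.8 removes the logarithmic dependence on $\varepsilon$, makes $\log(1/\delta)$ additive to the term in $S$, and identifies the logarithm that remains. Li et al. also allow a smaller, clipped concentrability coefficient, and we make no claim for that class. Zurek and Chen (2026) obtained sharp logarithms for a generative model, where every pair is sampled.

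## 6 Conclusion and Discussion

Two fictitious terminations per pair turn a penalized empirical-likelihood critic into an exact finite-sample certificate. The certificate is asymptotically efficient, and its analysis yields the minimax sample complexity of tabular offline RL.

Our results concern finite MDPs with conditionally independent transitions. We leave open the extensions to trajectory data and function approximation. We also do not know whether a polynomial-time algorithm attains Theorem 4.8 over its whole range.

## Appendix A. Additional Notes on the DROMO Critic

Both examples use $f=1/2$.

**Inequality (2) fails.** Take one state and two actions with deterministic rewards $1$ and $0$. Let the data be balanced, both policies uniform and the model exact. Then $\rho=\hat d$ and $\xi_1=\xi_2=0$. Writing $Q=(v+h,v-h)$, the objective in (1) is

$$\tfrac12(v-\tfrac12-\gamma v^k)^2+\tfrac12(h-\tfrac12)^2+\alpha|h|/\sqrt n .$$

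For $\alpha=\sqrt n/4$ the iterates converge to $v=H/2$ and $h=1/4$, and the factor in (2) equals $2/3$. Averaging (2) over the two actions would give $H/2\le H/3+O(n^{-1/2})$, which is false for large $n$.

**A large $\beta$ need not give a lower bound.** Take two states, one action, zero rewards, $\gamma=1/2$ and initial state $1$. State $2$ is absorbing in both the true MDP and the model. State $1$ moves to state $2$ in the true MDP and is absorbing in the model. Let $\hat d=(3/4,1/4)$.

Then $\rho=(1,0)$, $(\rho-\hat d)/d_f=(2/7,-2)$, and the variance term vanishes. The fixed point satisfies

$$\hat Q(2)=2\beta+\tfrac12\hat Q(2),\qquad \hat Q(1)=-\tfrac27\beta+\tfrac14\hat Q(1)+\tfrac14\hat Q(2).$$

Hence $\hat Q(1)=20\beta/21$, whereas the true value is $0$. This contradicts Corollary 4.3 of Liu et al. (2021) for every $\beta>0$. The example applies equally to the recursion with $\alpha=0$.

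## Appendix B. Missing Proofs in Section 4

Unless Assumption 2.1 is being used, we condition on the design and write $\mathbb P=\bigotimes_iP_{x_i}$. A *sub-policy* has $\sum_a\pi(a|s)\le1$ and stops with the remaining probability. The definitions in Section 3 extend to sub-policies. With nonnegative rewards, values and occupancies are monotone in the sub-policy.

### B.1 Missing Proofs in Section 4.1

A *scheme* consists of a bounded reward $R(x,Z)\ge0$ and a nonnegative vector $\kappa(x,Z)\in\mathbb R^{\mathcal X}$ of total mass at most $\gamma$. Its true and weighted values solve

$$Q(x)=\int[R+\kappa\cdot Q]\,dP_x,\qquad Q^\omega(x)=\frac1{W_x}\sum_{i\in I_x}w_i\big[R(x,Z_i)+\kappa(x,Z_i)\cdot Q^\omega\big].$$

Schemes cover sub-policies with nonnegative rewards, hitting probabilities, and interpolation with a fixed model.

**Lemma B.1 (transport).** *Let $\widetilde{\mathbb P}$ have a bounded density with respect to $\mathbb P$. There is a data-dependent weighting $\omega$ such that*

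$$\widetilde{\mathbb E}D(\omega)\le\mathrm{KL}(\widetilde{\mathbb P}\|\mathbb P),\qquad \widetilde{\mathbb E}Q^\omega(x)\le Q(x)$$

*for every nonrandom scheme and every $x$.*

*Proof.* **Step 1: the weights.** Order the samples so that each $I_x$ is an interval. Let $\widetilde{\mathbb E}_i$ denote expectation under $\widetilde{\mathbb P}$ given $Z_1,\dots,Z_{i-1}$. Let $\phi_i$ be the corresponding conditional density of $Z_i$ with respect to $P_{x_i}$. Define

$$\theta_i=\int(1-2\phi_i)_+\,dP_{x_i},\qquad w_i=\min\Big\{2,\frac1{\phi_i(Z_i)}\Big\},\qquad \upsilon_i=\frac{(2-w_i)\theta_i}{1+\theta_i},$$

and put $u_x=\sum_{i\in I_x}\upsilon_i$. For bounded $h$,

$$\widetilde{\mathbb E}_i[w_ih(Z_i)]=\int\min\{1,2\phi_i\}\,h\,dP_{x_i}.\tag{10}$$

Thus $\widetilde{\mathbb E}_iw_i=1-\theta_i$ and $\widetilde{\mathbb E}_i\upsilon_i=\theta_i$. Also $w_i+\upsilon_i\le2$.

The conditional cost of sample $i$ is

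$$\widetilde{\mathbb E}_i\big[w_i-1-\log w_i+\tfrac12\upsilon_i\big]=\int\phi_i\log\phi_i\,dP_{x_i}+\int_{\phi_i<1/2}\Big[\phi_i\log\frac1{2\phi_i}-\Big(\frac12-\phi_i\Big)\Big]dP_{x_i}.$$

The last integrand is nonpositive because $\log t\le t-1$. Summing over $i$ and using the chain rule for relative entropy proves the cost bound.

**Step 2: a ratio inequality.** Fix $x$, write $N=N_x$, and condition on all samples preceding $I_x$. Let $b\ge0$ be bounded and let $q$ take values in $[1-\gamma,1]$. Both are functions of an outcome and may depend on the preceding samples. Denote their $P_x$-means by $\bar b$ and $\bar q$.

Put $B_i=w_ib(Z_i)$ and $\zeta_i=w_iq(Z_i)+\upsilon_i\in[0,2]$. By (10), $\widetilde{\mathbb E}_iB_i\le\bar b$ and $\widetilde{\mathbb E}_i\zeta_i\ge\bar q$. For $t\in(0,1]$, convexity gives

$$\widetilde{\mathbb E}_i\,t^{\zeta_i/2}\le1-(1-t)\bar q/2.$$

Now use $(2+\sum_j\zeta_j)^{-1}=\frac12\int_0^1\prod_jt^{\zeta_j/2}\,dt$. In the term containing $B_i$, drop the factor $t^{\zeta_i/2}\le1$ and take conditional expectations from the last index to the first. For $N\ge1$ this yields

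$$\widetilde{\mathbb E}\,\frac{\sum_{i\in I_x}B_i}{2+\sum_{i\in I_x}\zeta_i}\le\frac{N\bar b}2\int_0^1\Big(1-\frac{(1-t)\bar q}2\Big)^{N-1}dt\le\frac{\bar b}{\bar q}.\tag{11}$$

For $N=0$ the left side is zero, so the final bound still holds.

**Step 3: replacing one row at a time.** Start from the true equations and replace them by the weighted ones, in the order of the intervals $I_x$. When row $x$ is replaced, the other equations depend only on samples preceding $I_x$.

Assign an arbitrary value $v$ to coordinate $x$ and solve those other equations. The solution has the form $Q_0+v\,h$, where $Q_0\ge0$, $0\le h\le1$, $Q_0(x)=0$ and $h(x)=1$. Define

$$b(Z)=R(x,Z)+\kappa(x,Z)\cdot Q_0,\qquad q(Z)=1-\kappa(x,Z)\cdot h.$$

The true equation at $x$ gives $v=\bar b/\bar q$. The weighted equation gives

$$v=\frac{\sum_{i\in I_x}w_ib(Z_i)}{2+u_x+\sum_{i\in I_x}w_iq(Z_i)},$$

which is the ratio in (11). Since $h\ge0$, the replacement does not increase the conditional expectation of any coordinate. Iterating over $x$ finishes the proof. ∎

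We will often take $\widetilde{\mathbb P}=\mathbb P(\cdot\mid\mathcal E)$ for an event $\mathcal E$. The relative entropy is then $\log(1/\mathbb P(\mathcal E))$.

*Proof of Lemma 4.1.* The sublevel sets of $D$ are compact, and $J^\omega$ is bounded and continuous, so a minimizer exists. Differentiating (3) gives

$$\frac{\partial J^\omega}{\partial w_i}=\frac{g^\omega_{x_i}e_i}{W_{x_i}},\qquad\frac{\partial J^\omega}{\partial u_x}=-\frac{g_x^\omega Q^\omega(x)}{W_x}.$$

The first-order conditions are $\eta_{x_i}e_i+1-1/w_i=0$ and $\eta_xQ^\omega(x)\le1/2$, with equality in the latter if $u_x>0$. The first gives $e_i=w_ie_i+\eta_{x_i}w_ie_i^2$. Equation (3) says that $\sum_{I_x}w_ie_i=(2+u_x)Q^\omega(x)$. Summing over $I_x$ gives (7). ∎

*Proof of Theorem 4.2.* Let $\widetilde{\mathbb P}$ have density proportional to $e^{\beta L_\beta}$. This density is bounded because $0\le L_\beta\le H$. With $\omega$ from Lemma B.1,

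$$\log\mathbb Ee^{\beta L_\beta}=\beta\,\widetilde{\mathbb E}L_\beta-\mathrm{KL}(\widetilde{\mathbb P}\|\mathbb P)\le\beta\,\widetilde{\mathbb E}J^\omega+\widetilde{\mathbb E}D(\omega)-\mathrm{KL}(\widetilde{\mathbb P}\|\mathbb P)\le\beta J .$$

The same argument applies to $\hat Q_\beta^\pi(x)$. Markov's inequality and a union bound give the last assertion. ∎

*Proof of Corollary 4.3.* Condition on the model. The interpolated backup is a scheme whose true value $Q_f$ is the Q-function of the mixed MDP. The preceding proof gives $\mathbb E\exp\{\beta(\hat Q^\pi_{\beta,f}(x)-Q_f(x))\}\le1$. Subtracting the Bellman equations gives $Q_f-Q^\pi=f\xi$. Apply Markov's inequality and a union bound over $x$. ∎

### B.2 Missing Proofs in Section 4.2

We view a weighted model as generating episodes. At $x$, it selects $i\in I_x$ with probability $w_i/W_x$, and otherwise selects $\dagger$ and stops. After selecting $i$, it collects $r_i$. It then *expires* with probability $1-\gamma$, and otherwise continues from $s_i'$.

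Let $p_x^\omega$ be the selection law at $x$, and let $D_x$ be the part of $D$ belonging to $x$. Using $\log t\le t-1$,

$$\mathrm{KL}(p_x^{\mathbf 1}\|p_x^\omega)=\log\frac{W_x}{M_x}-\frac1{M_x}\sum_{i\in I_x}\log w_i-\frac2{M_x}\log\Big(1+\frac{u_x}2\Big)\le\frac{2D_x}{M_x}.\tag{12}$$

For measures $\lambda,\lambda'$ on a countable set and a subset $E$, write $\mathsf h_E^2=\sum_E(\sqrt\lambda-\sqrt{\lambda'})^2$. We omit $E$ for the whole set. If the total masses agree, then $\mathsf h^2\le\sum\lambda\log(\lambda/\lambda')$. We also always have

$$\lambda(E)\le2\lambda'(E)+2\mathsf h_E^2.\tag{13}$$

**Lemma B.2 (stability).** *Suppose that a sub-policy satisfies $g^{\mathbf 1}_x\le4\tau M_x$ for all $x$. For every $\omega$, its episode laws under $\mathbf 1$ and $\omega$ satisfy $\mathsf h^2\le8\tau D(\omega)$. For any rewards in $[0,1]$,*

$$|J^\omega-J^{\mathbf 1}|\le8H\sqrt{\tau D(\omega)} .$$

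*Proof.* By the chain rule and (12), the relative entropy of the episode laws is

$$\sum_xg_x^{\mathbf 1}\,\mathrm{KL}(p_x^{\mathbf 1}\|p_x^\omega)\le8\tau D(\omega).$$

Under either law, the total reward is dominated by a geometric variable with second moment at most $2H^2$. Cauchy–Schwarz then gives $|J^\omega-J^{\mathbf 1}|\le\mathsf h\sqrt{2(2H^2+2H^2)}$. ∎

For $z$ as in (6), define the *overflow* $o=\nu+z\mathsf K^{\mathbf 1}-z\ge0$, with total mass $|o|$. Almost surely, observed transitions from $\mathcal X_\pi$ stay within the states that $\pi$ can reach. Hence $z$ and $o$ vanish outside $\mathcal X_\pi$.

**Lemma B.3 (overflow).** *If $\mathbb P(\mathcal E)=e^{-k}>0$, then*

$$\mathbb E\big[\,|o|\,\big|\,\mathcal E\big]\le2\Delta_\tau+16\tau(k+m\log2).$$

*Proof.* First suppose that the set $\{x:o_x>0\}$ equals a fixed $B$ on $\mathcal E$. Then $z_x=4\tau M_x$ on $B$.

Let $\psi_x^\omega$ be the probability, under $\pi$ and $\omega$, that an episode started at $x$ visits $B$ at a positive time. Define

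$$\mathrm{In}^\omega=\nu(B)+\sum_{x\notin B}\nu(x)\psi_x^\omega,\qquad\mathrm{Out}^\omega=4\tau\sum_{x\in B}M_x(1-\psi_x^\omega).$$

Symbols without a superscript refer to the true MDP.

The vector $\psi$ is the value of a scheme. Its reward is $\gamma\sum_{a':(s',a')\in B}\pi(a'|s')$, and its continuation is restricted to $B^c$. Apply Lemma B.1 to $\widetilde{\mathbb P}=\mathbb P(\cdot\mid\mathcal E)$. The resulting weighting satisfies

$$\widetilde{\mathbb E}D\le k,\qquad\widetilde{\mathbb E}\,\mathrm{In}^\omega\le\mathrm{In},\qquad\widetilde{\mathbb E}\,\mathrm{Out}^\omega\ge\mathrm{Out}.$$

Decomposing a true episode at its last visit to $B$ gives

$$\mathrm{In}=\sum_{x\in B}g_x^\pi(1-\psi_x)\le\Delta_\tau+\tfrac14\mathrm{Out}.\tag{14}$$

Next form a finite measure on paths of two types.

- Type 0 starts from $\nu$ and is stopped on arrival in $B$, possibly at time zero.
- Type 1 starts with mass $4\tau M_x$ at each $x\in B$, plays $x$, and is stopped on its next arrival in $B$.

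Under the unit weighting, the total mass playing each pair $x$ is $z_x$. On $B$ this holds by construction. Off $B$, both quantities solve $z_x=\nu(x)+(z\mathsf K^{\mathbf 1})_x$, which has a unique solution given the values on $B$.

The mass arriving in $B$ is therefore $z(B)+|o|$. Counted by type, it is $\mathrm{In}^{\mathbf 1}+z(B)-\mathrm{Out}^{\mathbf 1}$. Thus $|o|=\mathrm{In}^{\mathbf 1}-\mathrm{Out}^{\mathbf 1}$.

The path measures under $\mathbf 1$ and $\omega$ have the same initial masses. Let $\mathsf h_0^2$ and $\mathsf h_1^2$ be their squared distances on the two types. The chain rule, (12) and $z\le4\tau M$ give $\mathsf h_0^2+\mathsf h_1^2\le8\tau D$. By (13),

$$\mathrm{In}^{\mathbf 1}\le2\,\mathrm{In}^\omega+2\mathsf h_0^2,\qquad \mathrm{Out}^\omega\le2\,\mathrm{Out}^{\mathbf 1}+2\mathsf h_1^2 .$$

Hence $|o|\le2\,\mathrm{In}^\omega-\frac12\mathrm{Out}^\omega+16\tau D$. Taking expectations and using (14) gives $\widetilde{\mathbb E}|o|\le2\Delta_\tau+16\tau k$.

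For a general $\mathcal E$, partition it according to $B\subseteq\mathcal X_\pi$, with conditional probabilities $p_B$. On each part, apply the bound with $k+\log(1/p_B)$ in place of $k$. Averaging adds $16\tau$ times an entropy, and that entropy is at most $m\log2$. ∎

*Proof of Theorem 4.4.* Define the sub-policy $\pi'(a|s)=\pi(a|s)z_x/(z_x+o_x)$, with $0/0=0$. Its occupancy under the unit weighting is $z$, so $J^{\mathbf 1}(\pi')=J^{\rm cap}_\tau(\pi)$.

(a) Monotonicity and Lemma B.2 give

$$J^\omega(\pi)\ge J^\omega(\pi')\ge J_\tau^{\rm cap}(\pi)-8H\sqrt{\tau D(\omega)}.$$

Add $D(\omega)/\beta$ and minimize over $D\ge0$.

(b) Let a bar denote values for the reward $1-r$, so that $\bar J(\pi)=H-J(\pi)$. Put

$$T=\sum_xz_xN_x/M_x=J_\tau^{\rm cap}(\pi)+\bar J^{\mathbf 1}(\pi').$$

Summing $z+o=\nu+z\mathsf K^{\mathbf 1}$ over coordinates gives

$$(1-\gamma)T=1-|o|-2\sum_xz_x/M_x\ge1-|o|-8\tau m .$$

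Consequently,

$$J(\pi)-J_\tau^{\rm cap}(\pi)\le\bar J^{\mathbf 1}(\pi')-\bar J(\pi)+H|o|+8H\tau m .$$

Let $\mathbb P(\mathcal E)=e^{-k}$, and take $\omega$ from Lemma B.1 for $\mathbb P(\cdot\mid\mathcal E)$. Lemma B.2 and monotonicity give $\bar J^{\mathbf 1}(\pi')\le\bar J^\omega(\pi)+8H\sqrt{\tau D}$. By Lemma B.1 and Jensen's inequality, the conditional mean of the right side is at most $\bar J(\pi)+8H\sqrt{\tau k}$. With Lemma B.3 and $8+16\log2<20$, we obtain

$$\mathbb E\big[J(\pi)-J^{\rm cap}_\tau(\pi)\,\big|\,\mathcal E\big]\le8H\sqrt{\tau k}+H\tau(16k+20m)+2H\Delta_\tau .$$

Let $\mathcal E$ be the event that (b) fails. If it had probability greater than $\delta$, then $k<\ell$ and this display would be contradictory.

(c) For $U\subseteq\mathcal X_\pi$, the count $N(U)$ is binomial, so

$$\mathbb E\,e^{nd(U)/2-N(U)}\le\exp\{nd(U)(\tfrac12+e^{-1}-1)\}\le1 .$$

Coverage gives $\Delta_\tau\le\tau\max_U\{nd(U)/2-N(U)\}$. By a union bound, $\Delta_\tau\le\tau(m\log2+\ell)$ with probability at least $1-\delta$. Substitute this into (b). ∎

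*Proof of Theorem 4.5.* Only pairs in $\mathcal X_\pi$ matter. On them, almost surely, $N_x/n\to d_x>0$, $Q^{\mathbf 1}\to Q^\pi$ and $g^{\mathbf 1}\to g^\pi$.

For any $Q$, with $V(s)=\sum_a\pi(a|s)Q(s,a)$, the flow equation gives

$$J^{\mathbf 1}-\nu\cdot Q=\sum_x\frac{g_x^{\mathbf 1}}{M_x}\Big[\sum_{i\in I_x}\big(r_i+\gamma V(s_i')-Q(x)\big)-2Q(x)\Big].\tag{15}$$

Taking $Q=Q^\pi$, the central limit theorem and Slutsky's lemma give $\sqrt n(J^{\mathbf 1}-J)\Rightarrow\mathcal N(0,\sigma^2)$.

Let $\omega$ be a minimizer for $L_\beta$. Lemma B.2 applies with $\tau=O(1/n)$, so

$$D/\beta\le J^{\mathbf 1}-J^\omega=O(\sqrt{D/n}).$$

Hence $D=O(1)$ almost surely. By (12) and Pinsker's inequality, $Q^\omega\to Q^\pi$ and $g^\omega\to g^\pi$. Jensen's inequality for $w-1-\log w$, together with $u_x=O(1)$, gives $W_x/n\to d_x$.

It follows that $\sqrt n\,\eta_x\to bg_x^\pi/d_x$. By Lemma 4.1, eventually $u=0$ and $w_i=1-\eta_{x_i}e_i+O(1/n)$, uniformly in $i$. Therefore

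$$D=\tfrac12\sum_i\eta_{x_i}^2e_i^2+o(1)\to b^2\sigma^2/2 .$$

Taking $Q=Q^\omega$ in (15) and using (7),

$$J^{\mathbf 1}-J^\omega=\sum_x\frac{g_x^{\mathbf 1}}{M_x}\,\eta_x\sum_{i\in I_x}w_ie_i^2=\frac{b\sigma^2+o(1)}{\sqrt n}.$$

So $L_\beta=J^{\mathbf 1}-(b\sigma^2/2+o(1))/\sqrt n$, which proves the limit law. Theorems 4.2 and 4.4 give exponential tails for $\sqrt n(L_\beta-J)$ on both sides, uniformly in $n$. Thus the means converge too.

For the converse, let $e=r+\gamma V^\pi(s')-Q^\pi(x)$. For large $n$, define an alternative MDP by

$$dP_x'=\Big(1-\frac{bg_x^\pi}{d_x\sqrt n}\,e\Big)dP_x\qquad(x\in\mathcal X_\pi),$$

leaving the other rows unchanged. Let $g'$ and $J'$ be the occupancy and value of $\pi$ in it. Then

$$J'-J=\sum_xg'_x\int e\,dP_x'=-\frac{b\sigma^2+o(1)}{\sqrt n},\qquad n\sum_xd_x\,\mathrm{KL}(P_x\|P_x')\to\frac{b^2\sigma^2}2 .$$

The variational inequality for relative entropy, and the hypothesis under $P'$, give

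$$\beta\,\mathbb ET_n\le\log\mathbb E'e^{\beta T_n}+\frac{b^2\sigma^2}2+o(1)\le\beta J-\frac{b^2\sigma^2}2+o(1).$$

Dividing by $b$ proves the claim. ∎

### B.3 Missing Proofs in Section 4.3

*Proof of Corollary 4.6.* Put $\tau=2CH/n$. On the events of Theorems 4.2 and 4.4(c),

$$J(\hat\pi)\ge L_\beta(\hat\pi)-\frac\varepsilon2\ge L_\beta(\pi)-\frac\varepsilon2\ge J(\pi)-\Gamma-16\beta H^2\tau-\frac\varepsilon2 .$$

The stated sample size makes $\Gamma+16\beta H^2\tau\le\varepsilon/2$. ∎

*Proof of Theorem 4.7.* Replace $r$ by $(1+r)/2$. This halves all value differences and makes the objective of Algorithm 1 proportional to $\mathrm{Val}=\sum_iy_{x_i}r_i$. The optimal values $V^\star,Q^\star$ now lie in $[H/2,H]$. Write $J^\star=J(\pi^\star)$ and $\mathrm{gap}(s,a)=V^\star(s)-Q^\star(s,a)$. We may assume $\tau K\le1$, since otherwise the claim is trivial.

**Step 1: empirical regret.** Let $z$ be the capped flow of $\pi^\star$. As $\pi^\star$ is deterministic, the vector $z_x\mathbb 1\{N_x>0\}/M_x$ is feasible. By Theorem 4.4(c), the solution $y$ has $\mathrm{Val}\ge J^\star-\Gamma$ with probability at least $1-2\delta$.

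Define

$$e_i=r_i+\gamma V^\star(s_i')-Q^\star(x_i),\qquad \Xi=\sum_xy_x\Big|\sum_{i\in I_x}e_i\Big|,\qquad l_s=F_s-\sum_aN_{s,a}y_{s,a}\ge0 .$$

The empirical regret is

$$\widehat R:=\sum_sF_sV^\star(s)-\sum_xN_xy_xQ^\star(x)=\sum_sl_sV^\star(s)+\sum_xN_xy_x\,\mathrm{gap}(x).\tag{16}$$

Substituting the definition of $F_s$ gives

$$\widehat R=J^\star-\mathrm{Val}+\sum_iy_{x_i}e_i\le J^\star-\mathrm{Val}+\Xi .\tag{17}$$

Expand $e_i^2=(r_i+\gamma V^\star(s_i'))^2-Q^\star(x_i)^2-2Q^\star(x_i)e_i$, and use the convexity bound $(r+\gamma V)^2\le Hr+\gamma V^2$. This gives

$$\sum_iy_{x_i}e_i^2\le H\,\mathrm{Val}+\Big[\sum_sF_sV^\star(s)^2-\sum_xN_xy_xQ^\star(x)^2\Big]+2H\Xi .$$

The bracket is at most $2H\widehat R$, by (16) and $V^{\star2}-Q^{\star2}\le2H\,\mathrm{gap}$. With (17), we obtain

$$\sum_iy_{x_i}e_i^2\le2H^2+4H\Xi .\tag{18}$$

**Step 2: the noise term.** Put $t=\sqrt{\tau K}/(8H)$ and $E_x^\pm=\prod_{i\in I_x}(1\pm te_i)$. Each $E_x^\pm$ is positive, has mean one, and has variance at most $e^{t^2H^2N_x}-1$. For $v\ge0$ we have $(v-2)_+\le\min\{v,(v-1)^2/4\}$. Hence

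$$\mathbb E(E_x^\pm-2)_+\le\min\{1,t^2H^2N_x\}.$$

The variables $Y_s=\max\{2,\max_{a,\pm}E_{s,a}^\pm\}$ are independent given the design, and $\mathbb EY_s\le2+2\min\{A,t^2H^2N_s\}$. Note that $t^2H^2n/S=CHK/(32S)$. Markov's inequality for $\prod_sY_s$ and concavity in $N_s$ give, with probability at least $1-\delta$,

$$\sum_s\log Y_s\le S\log\big(4\min\{A,CH\}(1+K/S)\big)+\ell\le3K .$$

Since $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, every $x=(s,a)$ satisfies

$$t\,\Big|\sum_{i\in I_x}e_i\Big|\le t^2\sum_{i\in I_x}e_i^2+\log Y_s.$$

Multiply by $y_x/t$ and sum. Using (18) and $\sum_ay_{s,a}\le4\tau$, we get

$$\Xi\le t(2H^2+4H\Xi)+12\tau K/t.$$

As $4Ht\le1/2$, it follows that $\Xi\le193H\sqrt{\tau K}$. By (17),

$$\widehat R\le\Gamma+\Xi\le cH\sqrt{\tau K}.\tag{19}$$

**Step 3: rounding, for the analysis only.** Apart from nonnegativity, the program has $2S$ constraints. So the vertex $y$ has at most $2S$ nonzero coordinates. Let $k_s$ be their number at $s$, and let $G=\lceil n/S\rceil$. On the support of $y$, define

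$$\tilde\pi(a|s)=\frac{\lfloor Gk_s\,\pi_y(a|s)\rfloor}{Gk_s},\qquad\pi^\circ(a|s)=\tilde\pi(a|s)\Big(1-\frac{\mathrm{gap}(s,a)}H\Big),$$

and set both to zero elsewhere.

The support consists of observed pairs, and the integer numerators sum to at most $2SG$. Thus, given the design, $\pi^\circ$ belongs to a fixed family $\mathcal N$ with

$$\log|\mathcal N|\le\log\binom{n+2S}{2S}+\log\binom{2SG+2S}{2S}\le4S\log\big(e(2+n/S)\big).$$

For a sub-policy $\varpi$, let $p(\varpi)$ and $p^\omega(\varpi)$ be the probabilities, in the true and weighted models, that the episode ends other than by expiry.

In the unit model, $\pi_y$ has state occupancy $F$, and $\sum_sF_s\le H$. Since $\pi^\circ\le\pi_y$, its state occupancy is at most $F$ and its pair occupancy is at most $4\tau M$. Rounding removes at most $1/G$ of probability at each state. Therefore

$$p^{\mathbf 1}(\pi^\circ)\le\sum_sl_s+\frac HG+\frac1H\sum_xN_xy_x\,\mathrm{gap}(x)\le\frac{2\widehat R}H+\frac HG,\tag{20}$$

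where the last step uses (16) and $V^\star\ge H/2$.

In the true MDP, put $\varphi=V^\star-V^{\tilde\pi}\in[0,H]$. The Bellman equations give

$$\varphi(s)=\Big(1-\sum_a\tilde\pi(a|s)\Big)V^\star(s)+\sum_a\tilde\pi(a|s)\big(\mathrm{gap}(s,a)+\gamma P_{s,a}\varphi\big).$$

Since $\tilde\pi-\pi^\circ=\tilde\pi\,\mathrm{gap}/H$, this implies

$$\varphi(s)\le2H\Big(1-\sum_a\pi^\circ(a|s)\Big)+\gamma\sum_a\pi^\circ(a|s)P_{s,a}\varphi .$$

Iterating this inequality and using $\hat\pi\ge\tilde\pi$, we get

$$J^\star-J(\hat\pi)\le2H\,p(\pi^\circ).\tag{21}$$

**Step 4: transfer to the true MDP.** Put $K'=\log|\mathcal N|+\ell$ and fix $\varpi\in\mathcal N$. Let $\mathcal E$ be the event that its unit occupancy is at most $4\tau M$ and

$$p(\varpi)>2p^{\mathbf 1}(\varpi)+16\tau K'.$$

Suppose that $\mathbb P(\mathcal E)=e^{-k}>0$. The quantity $1-p^\omega(\varpi)$ is the value of $\varpi$ for the constant reward $1-\gamma$. Apply Lemma B.1 to $\mathbb P(\cdot\mid\mathcal E)$, and then Lemma B.2 and (13):

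$$p(\varpi)\le\widetilde{\mathbb E}\,p^\omega(\varpi)\le2\,\widetilde{\mathbb E}\,p^{\mathbf 1}(\varpi)+16\tau k .$$

This forces $k>K'$. By a union bound over $\mathcal N$, with probability at least $1-\delta$ we have $p(\pi^\circ)\le2p^{\mathbf 1}(\pi^\circ)+16\tau K'$. Combining this with (20) and (21),

$$J^\star-J(\hat\pi)\le8\widehat R+4H^2/G+32H\tau K'.$$

The first term is bounded by (19), and $H^2/G\le H\tau S$. Finally, $n/S=2CH/(\tau S)$ and $\tau S\le1/\log2$, so

$$K'\le cS\big(\log(2CH)+(\tau S)^{-1/2}\big)+\ell.$$

The total is at most $cH\sqrt{\tau K}+cH\tau S\log(2CH)$. ∎

*Proof of Theorem 4.8.* For the upper bound, replace $\delta$ by $\delta/4$. If $A\le CH$, apply Corollary 4.6 to all deterministic policies. If $A>CH$, apply Theorem 4.7, whose second term is then at most $cCH^2K/n$.

**Construction.** Put $k=S-2$, $A'=\min\{A,\lfloor CH/2\rfloor\}\ge2$ and $\lambda=16\varepsilon/H\le1/4$. There are $k$ initial states, with zero reward, and $\mu$ is uniform on them. The remaining two states are absorbing. The *good* state pays $1$ and the *bad* state pays $0$.

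Fix $\vartheta\in\{1,\dots,A'\}^k$. From an initial state $s$, action $a\le A'$ leads to the good state with probability $\frac12+\lambda\mathbb 1\{a=\vartheta_s\}$, and otherwise to the bad state. Every action $a>A'$ leads to the bad state.

Set $d_{s,a}=1/(CHk)$ for initial $s$ and $a\le A'$. The remaining mass is at least $1/2$. Place it on action $1$ at the good and bad states, in proportions $\frac12+\lambda$ and $\frac12-\lambda$. Since $C\ge2$, the optimal policy that plays action $1$ at the absorbing states satisfies Assumption 2.1.

Any policy has regret at least $8\varepsilon\big(1-\frac1k\sum_s\hat\pi(\vartheta_s|s)\big)$. So an $\varepsilon$-optimal policy satisfies

$$\frac1k\sum_s\hat\pi(\vartheta_s|s)\ge\frac78 .\tag{22}$$

**The term in $S$.** Draw $\vartheta$ and an initial state $s$ uniformly. Generate the data, run the algorithm, and draw $a\sim\hat\pi(\cdot|s)$. By (22), $\mathbb P(a=\vartheta_s)\ge(7/8)^2>3/4$.

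Compare this with the experiment in which the bonus $\lambda$ at state $s$ is removed. There the data are independent of $\vartheta_s$, so $\mathbb P(a=\vartheta_s)\le1/A'$. Write $\mathrm{kl}$ for the Bernoulli divergence. Data processing gives

$$\frac{4\lambda^2n}{CHk}\ge\frac n{CHk}\,\mathrm{kl}\big(\tfrac12+\lambda,\tfrac12\big)\ge\mathrm{kl}\big(\tfrac34,\tfrac1{A'}\big)\ge c\log A'.$$

Hence $n\ge cCH^3S\log\min\{A,CH\}/\varepsilon^2$.

**The term in $\delta$.** Compare $\vartheta\equiv1$ with $\vartheta\equiv2$. The two data laws have relative entropy

$$\frac n{CH}\Big[\mathrm{kl}\big(\tfrac12+\lambda,\tfrac12\big)+\mathrm{kl}\big(\tfrac12,\tfrac12+\lambda\big)\Big]\le\frac{10\lambda^2n}{CH}.$$

By (22), the algorithm distinguishes them with both error probabilities at most $\delta$. The Bretagnolle–Huber inequality says that the two errors sum to at least $\frac12e^{-\mathrm{KL}}$. Thus

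$$\frac{10\lambda^2n}{CH}\ge\log\frac1{4\delta}\ge\frac\ell3.$$

The larger of the two lower bounds is at least half their sum, which completes the proof. ∎

**Remark B.4 (both terms of (9) are needed).** Keep the parameter range of Theorem 4.8, take $C\ge4$, and let $\pi$ always play action $1$.

For the first term, $\pi$ is covered in both instances $\vartheta\equiv1$ and $\vartheta\equiv2$, and its two values differ by at least $8\varepsilon$. The last argument therefore shows that any $\varepsilon$-accurate estimator needs $n\ge cCH^3\ell/\varepsilon^2$.

For the second term, let every initial state lead to the good state with probability one, and put $\chi=\min\{1,CHk/n\}$. On the initial states, set $\mu(s)=\chi/k$ and $d_{s,1}=\chi/(CHk)$. Put the remaining mass of $\mu$ and $d$ on the good state and its action $1$. Assumption 2.1 holds, and each initial state is unobserved with probability at least $1/4$.

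Given the design, redirecting the unobserved states to the bad state leaves the data unchanged. Any deterministic certificate that is valid for every MDP and every design must therefore have expected gap at least

$$\frac{\gamma H\chi}{4}\ge c\min\Big\{H,\frac{CH^2S}{n}\Big\}.$$
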